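# Event-triggered Robust Model Predictive Control Competitive with Clairvoyant Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central computer that runs model predictive control (MPC) for many systems can often solve only a few optimization problems per time step. Gräfe and Trimpe showed that recalculating the systems with the largest prediction errors is stabilizing if all disturbances obey one common bound. For a Lipschitz constant $L>1$, this bound decays exponentially in the number of systems. We present an event-trigger that keeps their guarantee and adds a second one. Suppose that some clairvoyant schedule, using a fixed fraction below $1/7$ of the computer, keeps the Lipschitz bounds on the prediction errors below a design level. Then, under standard robust MPC assumptions and with feasible initial trajectories, our trigger achieves recursive feasibility, constraint satisfaction and an exponential input-to-state estimate. For fixed $L>1$, the level can be chosen independently of the number of systems. For a scalar unstable plant, we show that the level must decay exponentially under the largest-error trigger. The same holds for every deterministic controller once the clairvoyant schedule may use more than a quarter of the slots in each step.

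## I. INTRODUCTION

Model predictive control (MPC) enforces constraints on nonlinear systems by repeated online optimization [2]. Event-triggered MPC reduces this effort by reusing an input trajectory until its prediction becomes inaccurate [3]. When one computer serves many systems, however, its size is determined by the peak load.

Gräfe and Trimpe [1] therefore allow only $M_c$ of $M_s$ systems to be recalculated per step. They select the largest prediction errors, as in [4], [6], and tighten constraints as in [5]. Their main result [1, Theorem 2] is a generalized form of input-to-state stability (gISS). If its error propagation bound is obtained from a Lipschitz constant $L$, it requires

$$\sup_{i,t}\|w_i(t)\|\le \frac{\bar r}{1+L+\dots+L^{p-1}},\qquad p=\lceil M_s/M_c\rceil ,$$

where $\bar r$ is the robustness margin of the MPC. Round-robin gives the same guarantee, and a single noisy system violates the condition even if the computer has little else to do. This leads to the question: *Can a causal trigger handle every disturbance that a comparable computer could handle with knowledge of the future?*

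Earlier work covers other situations. Bahraini et al. [7] treat unequal disturbance sets that are known in advance, using pinwheel and windows scheduling. Hashemi and Maity [8] schedule stochastic linear systems under a per-step capacity. The closest scheduling result we know is that of Chekuri, Im and Moseley [9] for online broadcasts. With slightly more speed, they meet feasible deadlines after stretching them by a constant factor. For unstable systems, such a stretch can increase the error exponentially.

This work answers the question as follows.

- One trigger covers both the disturbances of [1] and, for Lipschitz systems, all disturbances that are schedulable at level $\bar r/\Gamma$ on a fixed fraction below $1/7$ of the computer (Theorem 1). For bounded $L$, we have $\Gamma=O(1+\log\min\{p,1/\ln L\})$.
- The state obeys an exponential estimate with constants independent of $M_s$ and $M_c$. Assumption 4 of [1] is not needed.
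- The trigger of [1] loses a factor exponential in $p$. For deterministic controllers, $1/7$ cannot be replaced by a number above $1/4$, and the logarithm is necessary (Theorem 2).

The counters in our trigger adapt Young's Landlord rule for caching [10]. The feasibility argument is that of [1], [5].

**Notation.** We write $\|\cdot\|$ for the two-norm, $\|x\|_A^2=x^TAx$, and $\|H\|_\infty$ for the largest absolute row sum. Time intervals contain only integers. We set $s_k=\sum_{j=0}^{k-1}L^j$ and $1/\ln 1=\infty$.

## II. PROBLEM SETTING

Consider $M_s$ decoupled systems

$$x_i(t+1)=f(x_i(t),u_i(t))+w_i(t),\tag{1}$$

with $f$ continuous, $f(0,0)=0$ and $\hat w=\sup_{i,t}\|w_i(t)\|$. States and inputs must remain in the compact sets $\mathcal X=\{x:Hx\le\mathbf 1\}$ and $\mathcal U=\{u:Gu\le\mathbf 1\}$.

At each time $t\ge1$, the computer reads all states and selects a set $S(t)$ of $M_c<M_s$ systems. These receive new input trajectories, and the others continue their stored ones. At $t=0$, every system receives a trajectory and counts as selected. Remark 2 treats the start-up used in [1].

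Let $z_i(t)$ be the undisturbed prediction of $x_i(t)$ made at the latest recalculation before $t$, with $z_i(0)=x_i(0)$. The prediction error is $g_i(t)=\|x_i(t)-z_i(t)\|$. We compare the trigger with schedules that may depend on the entire disturbance sequence.

**Definition 1 (Schedulable disturbance).** Fix $L\ge1$. A *reference schedule of rate* $\mu>0$ is a sequence of sets $S^*(t)$ of systems such that any $T$ consecutive sets have total size at most $\lceil\mu T\rceil$. Its error bounds are $h_i(0)=0$ and

$$h_i(t+1)=\|w_i(t)\|+\begin{cases}0,& i\in S^*(t),\\ L\,h_i(t),&\text{otherwise.}\end{cases}\tag{2}$$

The disturbance $w$ is *$(\mu,r)$-schedulable* if some such schedule gives $h_i(t)\le r$ for all $i,t$.

An integer rate $m$ means at most $m$ recalculations per step. Theorem 2(i) shows that schedulability at rate $M_c$ is necessary in general. Section III bounds the prediction errors, and Section IV turns these bounds into closed-loop guarantees.

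## III. SHORTLIST EVENT-TRIGGER

The trigger has parameters $L\ge1$, $\alpha>1$ and $r>0$. Define

$$\mu=\frac{M_c}{\alpha(4\alpha+3)},\qquad \beta=1-\frac1\alpha,\qquad K=\lceil M_s/\mu\rceil .\tag{3}$$

Every $\mu<M_c/7$ arises in this way. For example, $\alpha=5/4$ gives $\mu=M_c/10$. For each *rung* $k\in\{0,\dots,K\}$, let

$$a_k=\lfloor\alpha\mu k\rfloor,\qquad q_k=\max\{1,2a_k\},\qquad 
\theta_k=\frac{rL^{1+1/\mu-k}}{\beta}\sum_{j=k+1}^{K}\frac{L^{-\beta(j-1)}}{j}.\tag{4}$$

Each system has a counter $\chi_i\in[0,1]$, initially zero. At time $t$, the set $S(t)$ is built in $M_c$ rounds. The *candidates* are the systems not yet selected at time $t$. Rung $k$ is *crowded* if at least $q_k$ candidates satisfy $g_i(t)>\theta_k$. Each round proceeds as follows.

1. Find the smallest crowded rung $k$. The *shortlist* consists of the candidates with $g_i(t)>\theta_k$. If no rung is crowded, it consists of all candidates.
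2. Raise all counters on the shortlist by the same amount, possibly zero, until the largest equals $1$.
3. Among the shortlisted systems with counter $1$, select one whose latest selection lies furthest back. Reset its counter to $0$.

An error near $\theta_k$ can wait roughly $k$ steps. The trigger thus gives way to a group of urgent systems only if that group is too large to be postponed. The counters prevent a few members from absorbing all the effort.

**Assumption.** For the first bound, we use the error propagation assumption of [1].

**Assumption 1.** There is a function $\tilde V\ge0$, nondecreasing in each argument, with the following property. Let $x$ and $z$ solve (1) with and without disturbance under the same inputs, and let both satisfy the constraints on $[t,t+\tau-1]$. Then

$$\|x(t+\tau)-z(t+\tau)\|\le\tilde V(\hat w,\|x(t)-z(t)\|,\tau).$$

As in [1], put $\tilde V_{\max}(\hat w)=\max_{0\le\tau\le p}\tilde V(\hat w,\tilde V(\hat w,0,p-\tau),\tau)$.

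For the second bound, we use the Lipschitz condition

$$\|f(x,u)-f(z,u)\|\le L\|x-z\|\qquad\text{for } x,z\in\mathcal X,\ u\in\mathcal U.\tag{5}$$

Every continuously differentiable $f$ satisfies (5) for some $L\ge1$. Condition (5) implies Assumption 1 with $\tilde V(\hat w,\Delta,\tau)=L^\tau\Delta+s_\tau\hat w$, and then $\tilde V_{\max}(\hat w)=s_p\hat w$.

**Theoretical analysis.** Call the loop *admissible up to $D$* if, for all $i$ and $t\le D$, the input $u_i(t)$ is defined and lies in $\mathcal U$, and $x_i(t),z_i(t)\in\mathcal X$. We first show that the error bound of [1, Lemma 1] is preserved.

**Lemma 1.** *Let Assumption 1 hold and let the loop be admissible up to $t-1$. Then $g_i(t)\le\tilde V_{\max}(\hat w)$ for all $i$.*

*Proof.* If $i$ was selected in $[t-p,t-1]$, then $g_i(t)\le\tilde V(\hat w,0,p)\le\tilde V_{\max}(\hat w)$. Otherwise, the $pM_c\ge M_s$ rounds in this interval select some system $j\ne i$ twice, as in [1], [4]. Let $t_1<t_2$ be consecutive selection times of $j$ in the interval.

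Suppose that $g_i>g_j$ throughout $(t_1,t_2]$. After the reset of $\chi_j$ at $t_1$, every shortlist containing $j$ then contains $i$, so $\chi_i\ge\chi_j$. When $j$ is selected at $t_2$, system $i$ is shortlisted, has counter $1$ and has waited longer. This contradicts the selection rule.

Hence some $t'\in(t_1,t_2]$ satisfies $g_i(t')\le g_j(t')\le\tilde V(\hat w,0,p-\tau)$, where $\tau=t-t'$. Applying Assumption 1 from $t'$ to $t$ proves the claim. ∎

The next lemma is the central step. Define $\Gamma=1+L\theta_0/r$, which does not depend on $r$. The sum in $\theta_0$ is at most $1+\ln K$. For $L>1$, it is also at most $1-\ln(1-L^{-\beta})$. Since $1/(1-e^{-x})\le1+1/x$,

$$\Gamma\le 1+\frac{L^{2+1/\mu}}{\beta}\left(1+\ln\min\Big\{K,\;1+\frac1{\beta\ln L}\Big\}\right).\tag{6}$$

**Lemma 2.** *Let (5) hold, let $w$ be $(\mu,r)$-schedulable and let the loop be admissible up to $D$. Then $g_i(D+1)\le\Gamma r$ for all $i$.*

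*Proof.* Fix a reference schedule as in Definition 1. By (5), for $t\le D$,

$$g_i(t+1)\le\|w_i(t)\|+\begin{cases}0,& i\in S(t),\\ L\,g_i(t),&\text{otherwise.}\end{cases}\tag{7}$$

Since $\|w_i(D)\|\le r$, it suffices to show $g_i(D)\le\theta_0$ for $i\notin S(D)$. Suppose instead that $g_{i^*}(D)>\theta_0$ for some $i^*\notin S(D)$.

**Step 1: Gaps between rungs.** Let $d_k=\lfloor a_k/\mu\rfloor$. Then $\lceil\mu d_k\rceil\le a_k$ and $\alpha k-1/\mu-1<d_k\le\alpha k$. We claim that

$$\theta_k-L^{T-k}\theta_T\ge rL^{-d_k}\qquad\text{whenever } \alpha k<T\le K.\tag{8}$$

Put $k'=\lfloor\alpha k\rfloor+1\le T$. Then

$$\sum_{j=k+1}^{k'}\frac{L^{-\beta(j-1)}}{j}\ge L^{-\beta\alpha k}\,\frac{k'-k}{k'}\ge\beta L^{-(\alpha-1)k}.$$

By (4), the left side of (8) is therefore at least $rL^{1+1/\mu-\alpha k}\ge rL^{-d_k}$.

**Step 2: A busy window.** Rung $0$ is crowded after the last round at time $D$. Let $T\ge1$ be the smallest integer such that rung $T$ is not crowded after the last round at time $t_0=D-T$. Such a $T\le\min\{K,D\}$ exists, because $q_K>M_s$ and no rung is crowded at time $0$.

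For $\tau<T$, rung $\tau$ is crowded in every round at time $D-\tau$, since the candidate set only shrinks within a time step. Each of these rounds thus uses a rung $k\le\tau$.

Call a round *counted* if it takes place at a time $D-\tau$ with $0\le\tau<T/\alpha$. The counted rounds are consecutive, and there are at least $M_cT/\alpha$ of them.

**Step 3: Marks.** After time $t_0$, mark every $i\notin S(t_0)$ with $g_i(t_0)>\theta_T$. After the last round of each time $t\in(t_0,D)$, mark every $i\in S^*(t)$. A system remains marked until the trigger next selects it. The total number $E$ of marked periods satisfies

$$E\le q_T-1+\lceil\mu T\rceil<q_T+\mu T.\tag{9}$$

Consider an unmarked candidate $i$ at a time $t\in(t_0,D]$. Let $t'$ be the later of $t_0$ and its latest selection time. Either $i$ was selected at $t'$, or $t'=t_0$ and $g_i(t_0)\le\theta_T$. Moreover, the reference did not serve $i$ in $(t',t)$. Comparing (7) with (2) gives

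$$g_i(t)\le L^{t-t_0}\theta_T+h_i(t).\tag{10}$$

**Step 4: At least half of each shortlist is marked.** Take a counted round at time $t=D-\tau$ that uses rung $k\le\tau$. By (10) and (8), every unmarked member of the shortlist satisfies

$$h_i(t)>\theta_k-L^{T-\tau}\theta_T\ge\theta_k-L^{T-k}\theta_T\ge rL^{-d_k}.$$

The reference must serve it in $[t,t+d_k)$, since otherwise $h_i(t+d_k)>r$. So at most $\lceil\mu d_k\rceil\le a_k$ members are unmarked, whereas the shortlist has at least $2a_k$ members.

Let $U$ be the set of systems that appear unmarked on the shortlist of some counted round. Let $\tau_1$ be the largest integer below $T/\alpha$. All the intervals $[t,t+d_k)$ above lie in $[D-\tau_1,D-\tau_1+T)$, because $d_k-\tau\le(\alpha-1)\tau_1<T-\tau_1$. Hence

$$|U|\le\lceil\mu T\rceil<\mu T+1.\tag{11}$$

**Step 5: Counting.** The last round at time $D$ uses rung $0$, and $a_0=0$. Thus $i^*$ is marked in that round but is not selected. Selecting a marked system ends its marked period, so at most $E-1$ counted rounds select a marked system.

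A counter rises by at most $1$ during a marked period. The total increase of marked counters in counted rounds is therefore at most $E$. By Step 4, the same bound holds for unmarked counters.

Now suppose that a counted round selects an unmarked system which was already selected in an earlier counted round. Since its previous selection, the system has been unmarked throughout, and its counter has risen from $0$ to $1$. There are at most $E$ such selections. At most $|U|$ further counted rounds select an unmarked system. Altogether,

$$M_cT/\alpha\le 2E-1+|U|.$$

If $a_T\ge1$, then $q_T\le2\alpha\mu T$. By (9) and (11), the right side is smaller than $(4\alpha+3)\mu T=M_cT/\alpha$, a contradiction.

If $a_T=0$, then $q_T=1$, and Step 4 shows that every counted selection is marked. Then $M_cT/\alpha\le E-1<\mu T$, which contradicts (3). ∎

## IV. ROBUST MODEL PREDICTIVE CONTROL

We use the MPC of [1] without change and omit the index $i$. Let $Q,R,P\succ0$, $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ and $\epsilon>0$. With $\rho$ from Assumption 2 below, set $\epsilon_k=\epsilon(1-\rho^{k/2})/(1-\rho^{1/2})$, $\mathcal X_k=(1-\epsilon_k)\mathcal X$ and $\mathcal U_k=(1-\epsilon_k)\mathcal U$, where $\epsilon_N<1$. For a selected system in state $x$, the computer solves

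$$\begin{aligned}V_N(x)=\min\ &\sum_{k=0}^{N-1}\ell(x_k,u_k)+\|x_N\|_P^2\\ \text{s.t. }\ &x_0=x,\quad x_{k+1}=f(x_k,u_k),\\ &(x_k,u_k)\in\mathcal X_k\times\mathcal U_k\ \ (k<N),\quad x_N\in\mathcal X_f.\end{aligned}\tag{12}$$

A *plan* is a minimizer, continued by $u_k=\kappa_f(x_k)$ for $k\ge N$.

**Assumptions.** The following are the robust MPC assumptions of [1], [5]. We let $V_\delta$ be defined for first arguments outside $\mathcal X$, so that its decrease condition is always meaningful.

**Assumption 2.** There are a feedback $\kappa$, constants $c_l,c_u,\delta_{\rm loc},k_{\max}>0$ and $\rho\in(0,1)$, and a function $V_\delta\ge0$ that is continuous in its first argument and satisfies $V_\delta(z,z)=0$. Whenever $z\in\mathcal X$, $v\in\mathcal U$, $f(z,v)\in\mathcal X$ and $V_\delta(x,z)\le\delta_{\rm loc}$,

$$c_l\|x-z\|^2\le V_\delta(x,z)\le c_u\|x-z\|^2,\qquad \|\kappa(x,z,v)-v\|\le k_{\max}\|x-z\|,$$

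$$V_\delta\big(f(x,\kappa(x,z,v)),f(z,v)\big)\le\rho V_\delta(x,z).$$

**Assumption 3.** There are $v_f,r_f>0$ and a feedback $\kappa_f$ such that every $x\in\mathcal X_f=\{x:\|x\|_P^2\le v_f\}$ satisfies the following, with $x^+=f(x,\kappa_f(x))$:

$$(x,\kappa_f(x))\in\mathcal X_N\times\mathcal U_N,\qquad \|x^+\|_P^2\le\|x\|_P^2-\ell(x,\kappa_f(x)),$$

and $x^++w\in\mathcal X_f$ whenever $\|w\|\le r_f$.

With $c=\sqrt{c_u/c_l}$, the robustness margin is

$$\bar r=\min\left\{\sqrt{\frac{\delta_{\rm loc}}{c_u}},\ \frac{\epsilon}{c\|H\|_\infty},\ \frac{\epsilon}{c\,k_{\max}\|G\|_\infty},\ \frac{r_f}{c\rho^{N/2}}\right\}.\tag{13}$$

The disturbance conditions in [1] amount to $\tilde V_{\max}(\hat w)\le\bar r$.

**Theoretical analysis.** Define the remaining cost of a plan at age $T$ as $W_T=\sum_{k=T}^{N-1}\ell(x_k,u_k)+\|x_N\|_P^2$ for $T\le N$, and as $W_T=\|x_T\|_P^2$ for $T>N$. Assumption 3 gives

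$$W_{T+1}\le W_T-\ell(x_T,u_T)\qquad\text{for all }T\ge0.\tag{14}$$

**Lemma 3.** *Let Assumptions 2 and 3 hold. Take a plan, an age $T\ge1$ and a state $x$ with $\Delta=\|x-x_T\|\le\bar r$. Then (12) is feasible at $x$, and*

$$\sqrt{V_N(x)}\le\sqrt{W_T}+c_V\Delta,\qquad c_V=c\sqrt{\frac{\|Q\|+k_{\max}^2\|R\|}{1-\rho}+\rho^N\|P\|}.$$

*Proof.* First, $V_\delta(x,x_T)\le\delta_{\rm loc}$. Otherwise, continuity gives a point $x'$ strictly between $x_T$ and $x$ with $\delta_{\rm loc}=V_\delta(x',x_T)<c_u\Delta^2\le\delta_{\rm loc}$.

Starting from $\tilde x_0=x$, apply $\tilde u_k=\kappa(\tilde x_k,x_{T+k},u_{T+k})$. Assumption 2 yields

$$\|\tilde x_k-x_{T+k}\|\le c\rho^{k/2}\Delta,\qquad\|\tilde u_k-u_{T+k}\|\le k_{\max}c\rho^{k/2}\Delta.\tag{15}$$

For $k<N$, we have $(x_{T+k},u_{T+k})\in\mathcal X_{k+1}\times\mathcal U_{k+1}$. By (13),

$$H\tilde x_k\le(1-\epsilon_{k+1}+\epsilon\rho^{k/2})\mathbf 1=(1-\epsilon_k)\mathbf 1,$$

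and likewise $\tilde u_k\in\mathcal U_k$. The state $x_{T+N}$ is the successor under $\kappa_f$ of a point of $\mathcal X_f$, and $\|\tilde x_N-x_{T+N}\|\le r_f$. Hence $\tilde x_N\in\mathcal X_f$, and the candidate is feasible.

The square root of the objective in (12) is a norm of the state and input sequence. By (14), the shifted plan has norm at most $\sqrt{W_T}$. By (15), its distance from the candidate is at most $c_V\Delta$. ∎

The remaining cost decays at a fixed rate, however rarely a system is selected.

**Lemma 4.** *Let Assumption 3 hold. There is $\gamma>1$ such that every plan satisfies, for all $T\ge0$,*

$$\|x_T\|_Q^2\le W_T\le\gamma\|x_T\|_Q^2,\qquad W_{T+1}\le(1-1/\gamma)W_T.$$

*Proof.* The first inequality follows from (14). For the second, we apply a standard argument [2] to the tail of the plan.

If $x_T\in\mathcal X_f$, then $W_T\le\|x_T\|_P^2$. For $T\ge N$, this holds by definition. For $T<N$, switching to $\kappa_f$ at time $T$ is feasible in (12), so it follows from optimality.

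If $x_T\notin\mathcal X_f$, then $\|x_T\|_P^2>v_f$, while $W_T\le W_{\max}:=N\max_{\mathcal X\times\mathcal U}\ell+v_f$.

In both cases, $W_T\le(W_{\max}/v_f)\|x_T\|_P^2$, which provides $\gamma$. The last inequality then follows from (14). ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let (12) be feasible at every $x_i(0)$. Use the shortlist trigger with parameters $L,\alpha,r$. Suppose that one of the following holds.*

*(a) Assumption 1 holds and $\tilde V_{\max}(\hat w)\le\bar r$. In this case, set $\bar g=\tilde V_{\max}(\hat w)$.*

*(b) Condition (5) holds, $r\le\bar r/\Gamma$, and $w$ is $(\mu,r)$-schedulable with $\mu$ from (3). In this case, set $\bar g=\min\{\Gamma r,s_p\hat w\}$.*

*Then all optimization problems are feasible, all state and input constraints hold, and*

$$\|x_i(t)\|\le C_0\lambda^t\|x_i(0)\|+C_1\bar g\qquad\text{for all } i,t.\tag{16}$$

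*The constants $C_0$, $C_1$ and $\lambda\in(0,1)$ depend only on the MPC design, and not on $M_s$, $M_c$ or the trigger parameters.*

*Proof.* The loop is admissible up to $0$. If it is admissible up to $D$, then Lemmas 1 and 2 give $g_i(D+1)\le\bar g\le\bar r$. By Lemma 3, problem (12) is feasible at $x_i(D+1)$, and in particular $x_i(D+1)\in\mathcal X$. Predictions and inputs come from plans, so the loop is admissible up to $D+1$. Induction proves the first two claims.

Fix a system. Let $Y(t)$ be the square root of the remaining cost of the plan in force after the selection at time $t$. Put $\lambda=\sqrt{1-1/\gamma}$. Whether or not the system is selected, Lemmas 3 and 4 give

$$Y(t+1)\le\lambda Y(t)+c_V\bar g,\qquad Y(0)\le\sqrt{\gamma\|Q\|}\,\|x(0)\|.$$

Moreover, $\|x(t)\|\le Y(t)/\sqrt{\lambda_{\min}(Q)}+\bar g$. This proves (16) with

$$C_0=\sqrt{\frac{\gamma\|Q\|}{\lambda_{\min}(Q)}},\qquad C_1=1+\frac{c_V}{(1-\lambda)\sqrt{\lambda_{\min}(Q)}}.\qquad∎$$

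**Remark 1.** Case (a) has the disturbance range of [1, Theorem 2]. When $\tilde V_{\max}$ is a $\mathcal K$-function, as in [1], estimate (16) is exponential input-to-state stability [13] and implies gISS. The proof uses the trigger only through the error bound, so (a) also holds for the trigger of [1]. Case (b) gives the new disturbance range. By (6), for fixed $L>1$, its level $r$ can be chosen independently of $M_s$.

**Remark 2.** In [1], the first trajectories are computed in round-robin order and assumed to be feasible. We reproduce this start-up by shortlisting all candidates during the first $p$ steps. The proof of Lemma 1 is unaffected, so (a) holds for each system from its first recalculation onward. Case (b) is claimed only when all plans are available at $t=0$.

## V. EXAMPLES AND LOWER BOUNDS

**Unequal disturbance bounds.** Suppose that $\|w_i(t)\|\le r/s_{\nu_i}$ for positive integers $\nu_i$ with $\sum_i1/\nu_i\le\mu/2$. Then $w$ is $(\mu,r)$-schedulable, by the power-of-two construction of [12].

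To see this, place slot $j=0,1,\dots$ at time $\lfloor j/\mu\rfloor$, which gives rate $\mu$. Let $b_i$ be the largest power of two not exceeding $\mu\nu_i$. Since $\sum_i1/b_i\le1$, the systems can be assigned disjoint residue classes of slots modulo $b_i$. System $i$ is then served at least every $\nu_i$ steps.

For example, take $\alpha=5/4$ and $r=\bar r/\Gamma$. Any $M_c$ systems may be disturbed by up to $r/s_{40}$ while the others are disturbed by up to $r/s_{40p}$. The trigger need not know which systems these are. For fixed $L>1$, the first amplitude stays bounded away from zero as $M_s\to\infty$, whereas [1] allows at most $\bar r/s_p$ for every system.

**Lower bounds.** Consider the plant

$$f(x,u)=Lx+u,\qquad\mathcal X=[-1,1],\qquad\mathcal U=[-L,L],\qquad x_i(0)=0.\tag{17}$$

It satisfies our assumptions with any prescribed $\bar r\in(0,1)$. Take $N=1$, $\epsilon=\bar r$, $V_\delta=(x-z)^2$, $\delta_{\rm loc}=1$, $\kappa=v-L(x-z)$, $\kappa_f=-Lx$, $Q=R=1$, $P=1+L^2$, $\mathcal X_f=\mathcal X_1$, $r_f=1-\epsilon$, and $\rho$ small.

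A *controller* is any deterministic causal rule that selects at most $M_c$ systems per step and assigns them arbitrary input trajectories. All systems receive one at $t=0$.

**Theorem 2.** *Consider (17) with $L\ge1$, and let $r>0$.*

*(i) If prescribed magnitudes $|w_i(t)|$ are not $(M_c,1)$-schedulable, then every controller violates the state constraint for some choice of signs, even if it knows the magnitudes in advance.*

*(ii) Let $L>1$, $0<\mu\le M_c$ and $\nu=\lceil2M_c/\mu\rceil$. For every controller that uses the largest-error trigger of [1], some $(\mu,r)$-schedulable $w$ gives $\sup_{i,t}|x_i(t)|\ge rL^{p-2}/s_\nu$.*

*(iii) Let $L>1$ and $m\in\mathbb N$ with $M_c<4m$. There is $\zeta>0$, depending only on $M_c/m$, with the following property. If $D=\lfloor M_s/m\rfloor\ge1/\zeta$, then for every controller some $(m,r)$-schedulable $w$ gives $\sup_{i,t}|x_i(t)|\ge rL^{\lfloor\zeta D/4\rfloor}/D$.*

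*(iv) Let $m\in\mathbb N$ and $b=\lceil M_c/m\rceil+1$. Let $J\in\mathbb N_0$ satisfy $b^J\le\min\{M_s/m,1/\ln L\}$. For every controller, some $(m,r)$-schedulable $w$ gives $\sup_{i,t}|x_i(t)|\ge r(J+1)/e^2$.*

*Proof.* Given a target time $t^\star$, let $w_i(t)$ have the sign of the state that the current trajectory of system $i$ predicts for $t^\star$, with a positive sign if that state is zero. If $t'$ is the latest recalculation before $t^\star$, linearity gives

$$|x_i(t^\star)|\ge\sum_{t=t'}^{t^\star-1}L^{t^\star-1-t}|w_i(t)|.\tag{18}$$

It therefore suffices to specify magnitudes and target times.

**Part (i).** After each recalculation of $i$ at a time $t'$, take as its target the first time at which the sum in (18) exceeds $1$, if there is one. To satisfy the constraint, the controller must select $i$ again before that time. Its selections would then form a reference schedule of rate $M_c$ with $h_i\le1$, which is impossible.

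**Part (ii).** Let $J=\lceil2M_s/\mu\rceil$. From time $p$ onward, disturb $M_c$ *noisy* systems with magnitude $r/s_\nu$ in every step. Disturb each remaining *quiet* system once, at time $p$, with magnitude $rL^{-J}/s_\nu$.

The reference uses the slots at times $\lfloor j/\mu\rfloor$ alternately for the two groups and cycles through each group. It serves noisy systems at least every $\nu$ steps and quiet systems at least every $J$ steps. Thus $h_i\le r$.

The largest-error trigger selects only noisy systems during $[p+1,p+J]$. At time $p+J+1$, all quiet systems have error $r/s_\nu$. There are more than $(p-2)M_c$ of them, so one is not selected in the $p-2$ steps starting at that time. Apply (18) with $t^\star=2p+J-1$.

**Part (iii).** Put $\sigma=M_c/m$, $\eta=2\sqrt\sigma-\sigma\in(0,1]$ and $\zeta=5^{-2-4/\eta}$. Let $T=\lfloor\zeta D\rfloor$, $t_1=D-1-T$, $t^\star=D+\lfloor T/4\rfloor$ and $\tau(t)=D-1-t$. A *kick* at time $t$ is a disturbance of magnitude $rL^{-\tau(t)}/D$.

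*Step 1: Construction.* We maintain the following condition for every $t'\in[0,D-1]$:

$$\text{at most } m(D-t') \text{ systems have their latest kick at a time}\ge t'.\tag{19}$$

At time $0$, kick $mD$ systems and call them *pending*. At each time in $[1,t_1]$, go through the selected pending systems one by one. Kick a system again if this preserves (19). Otherwise, *drop* it, so that it is no longer pending. There are no other disturbances.

The reference serves the $mD$ systems in the order of their last kicks, $m$ per step, at times $1,\dots,D$. By (19), each is served after its last kick. A system receives at most $D$ kicks, and each contributes at most $r/D$ to $h_i$. Hence $w$ is $(m,r)$-schedulable.

*Step 2: Two inequalities.* Call $t'$ *full* if equality holds in (19). A full time remains full, and time $0$ is full. For $t\in[0,t_1]$, let $n(t)$ be the number of pending systems after step $t$. Let $t^-+1$ be the largest time in $[0,t]$ that is full after step $t$.

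A system is dropped only if a full time lies after its latest kick. The $m\tau(t^-)$ systems whose latest kick is after $t^-$ are therefore all pending, so

$$n(t)\ge m\tau(t^-).$$

If $t^-\ge0$, each of them was selected in $(t^-,t]$. So were the $n(t^-)-n(t)$ other systems dropped in that interval. Thus

$$M_c(t-t^-)\ge m\tau(t^-)+n(t^-)-n(t).$$

Write $y(t)=n(t)/(m\tau(t))$ and $\xi=\tau(t^-)/\tau(t)$. The two inequalities become

$$1<\xi\le y(t),\qquad y(t^-)\le\sigma-1+\frac{y(t)-\sigma}{\xi}.$$

If $y(t)\le\sigma$, they give $y(t^-)\le\sigma-\sigma/y(t)\le y(t)-\eta$, because $y+\sigma/y\ge2\sqrt\sigma$. If $y(t)>\sigma$, they give $y(t^-)\le y(t)-1\le y(t)-\eta$.

*Step 3: Overload.* Suppose that $y(t_1)\le5$. Iterate $t\mapsto t^-$ from $t_1$ until reaching $-1$. At the nonnegative times visited, $y$ lies in $(1,5]$ and successively decreases by at least $\eta$. Hence there are at most $1+4/\eta$ iterations, each multiplying $\tau$ by at most $5$. This gives

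$$D=\tau(-1)\le5^{1+4/\eta}T\le D/5,$$

a contradiction. Therefore $n(t_1)>5mT$.

The interval $(t_1,t^\star)$ contains at most $5T/4$ steps, and hence fewer than $5mT$ selections. Some pending system is not selected in it. Its latest kick contributes $rL^{\lfloor T/4\rfloor}/D$ to (18).

**Part (iv).** We adapt the nested-set construction used for buffer scheduling [11]. Let $t_0=0$ and $t_{j+1}=t_j+b^{J-j-1}$ for $j<J$. Let $A_0$ consist of $mb^J$ systems. At time $t_j$, disturb every system in $A_j$ with magnitude $r/e^2$.

During $(t_j,t_{j+1}]$, the controller makes at most $(b-1)mb^{J-j-1}$ selections. We can thus choose a set $A_{j+1}\subset A_j$ of $mb^{J-j-1}$ systems that it did not select. For a system in $A_J$, inequality (18) with $t^\star=t_J+1$ gives the claimed bound.

The reference serves $A_{j+1}$ during $(t_j,t_{j+1}]$, and all of $A_0$ in the $b^J$ steps after $t_J$. No $h_i$ ever contains more than one disturbance, and the schedule ends by time $2b^J$. Hence $h_i\le L^{2b^J}r/e^2\le r$. ∎

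For fixed $L>1$, $m$ and $M_c$, Theorems 1 and 2 separate two regimes. If $M_c>7m$, all $(m,r)$-schedulable disturbances can be handled at a level $r$ independent of $M_s$. If $M_c<4m$, this level must decay exponentially in $M_s$ for (17). The largest-error trigger suffers such a decay for every fixed ratio $M_c/m\ge1$. For $M_c=10m$ and $1\le L\le2$, part (iv) matches (6) up to an absolute constant.

## VI. CONCLUSION

The shortlist trigger keeps the disturbance range of [1] and, for Lipschitz systems, extends it to all disturbances that a constant fraction of the computer can schedule with foresight at level $\bar r/\Gamma$. In both cases, the constraints hold and an exponential state estimate applies. The lower bounds show that a constant loss in computing power and a logarithmic loss in amplitude are unavoidable for deterministic controllers.

The smallest sufficient computing factor lies between $4$ and $7$, and we have not determined it. Removing the design level $r$ from the trigger and treating coupled systems also remain open.
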